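# WHEN CAN A GAUSSIAN LINEAR COMPLEMENTARITY PROBLEM BE SOLVED BY FINDING A STATIONARY POINT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual guarantees that stationary points of a merit function solve a complementarity problem need a Jacobian that is at least a $P_0$-matrix. We study random problems beyond this class. Let $F(x)=(I-\sigma G)x+q$, where $G$ has independent $N(0,1/n)$ entries, and let the negative part of $q\ne0$ carry a fixed share of its norm. For $\sigma<\sqrt2$ we prove that, with probability exponentially close to one, the problem has exactly one solution. Moreover, the implicit Lagrangian, extended by one suitably weighted and bound constrained regularization variable, then has this solution as its only KKT-point. For $\sigma>1$ the matrix is typically not a $P_0$-matrix. The value $\sqrt2$ is sharp: if $\sigma>\sqrt2$ and $q$ is Gaussian, or nonpositive and nonzero, then with probability exponentially close to one there is not even an approximate solution. For the unmodified implicit Lagrangian we exclude spurious stationary points only within a level set, whose relative height does not depend on $n$. We also prove uniqueness of the saturated equilibrium of Lotka–Volterra systems with independent Gaussian interactions and nonnegative mean competition, up to the threshold predicted in statistical physics.

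**Key words:** Linear complementarity problems, implicit Lagrangian, stationary points, random matrices, sharp threshold, Lotka–Volterra equilibria.

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Its solutions are the zeros of the *implicit Lagrangian* of Mangasarian and Solodov [15]. This is the nonnegative, continuously differentiable function $M(x):=\sum_i\varphi(x_i,F_i(x))$, where, for a fixed $\alpha>1$,
$$\varphi(a,b):=ab+\frac1{2\alpha}\left((a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right).$$

A descent method delivers a stationary point, and we call such a point *spurious* if it is not a solution. Yamashita and Fukushima [22] excluded spurious stationary points for positive definite Jacobians, and Jiang [13] did so for $P$-matrices. Facchinei and Kanzow [8] found a condition at the stationary point itself that is necessary and sufficient, with or without bound constraints. They observed that some nonsingularity of the Jacobian is what matters. Quantitative conditions of a related kind appear in [14].

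To know in advance that a descent method will succeed, one has to verify such a condition at every point where the method might stop. This is usually done through a matrix class. Other merit functions reach the class $P_0$, and recent complexity bounds for interior point methods [7] concern sufficient matrices, a subclass of $P_0$. These results do not say how far the approach works on typical problems.

We answer this question for the model
$$F(x)=(I-A)x+q,\qquad A=\sigma G,\qquad G_{ij}\ \text{independent } N(0,1/n). \tag{1}$$
For large $n$, monotonicity is lost at $\sigma=1/\sqrt2$. The largest real eigenvalue of $G$ tends to $1$ in probability [18]. Hence, for $\sigma>1$ and with probability tending to one, $I-A$ has a negative eigenvalue and is not a $P_0$-matrix [6].

We add one variable to the implicit Lagrangian. Assume $F(0)\ne0$, since otherwise $x=0$ is a solution, and put
$$M_\varepsilon(x):=\sum_i\varphi\big(x_i+\varepsilon F_i(x),\,F_i(x)+\varepsilon x_i\big).$$
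For a parameter $K>0$ we consider
$$\min_{x\in\mathbb R^n,\ 0\le\varepsilon\le1}\ L(x,\varepsilon):=e^{-K\varepsilon}M_\varepsilon(x)+e^{-2K}\|F(0)\|^2\varepsilon . \tag{2}$$
The function $L$ is nonnegative, and it vanishes exactly when $\varepsilon=0$ and $x$ solves NCP($F$). Our two main results hold with probability at least $1-e^{-cn}$ for large $n$.

* Let $\sigma<\sqrt2$, and fix $q\neq0$ with $\|(-q)_+\|\ge\kappa\|q\|$, where $\kappa>0$ is a constant. Then NCP($F$) has exactly one solution $x^*$. For every $K\ge K_0(\sigma,\alpha,\kappa)$, the only KKT-point of (2) is $(x^*,0)$ (Theorem 4.3).
* Let $\sigma>\sqrt2$, and let $q\ne0$ be a nonpositive vector plus a multiple of an independent standard normal vector. Then $\|\min\{x,F(x)\}\|\ge c(\|x\|+\|q\|)$ for all $x$ (Theorem 5.1). So every merit function that attains its minimum has a spurious minimizer.

Both results apply to $q=-\mathbf 1$ and to a standard normal $q$.

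The case $q=-\mathbf 1$ describes the saturated equilibria of a random Lotka–Volterra system. There the value $\sqrt2$ was predicted by the methods of statistical physics, see Opper and Diederich [16], Bunin [3] and Ros et al. [19]. The rigorous uniqueness results for (1) that we know of use monotonicity and require $\sigma<1/\sqrt2$, see [5, 10] and the survey [1]. Corollary 4.5 gives uniqueness on the whole predicted range.

Several ingredients have precedents. The perturbation $(a+\varepsilon b,b+\varepsilon a)$ is used in smoothing methods [12], and so is the treatment of a parameter as a variable [17]. Our basic estimate is a version of the Kac–Rice method, which was applied to random equilibria in [9, 19]. Concentration of regularized determinants is used as in [2], and approximate critical points of spin glasses are controlled in [11]. A plain count of solutions cannot detect our threshold. For a standard normal $q$, the sign invariance familiar from [20] makes each of the $2^n$ complementary bases feasible with probability $2^{-n}$, so the expected number of solutions is one for every $\sigma$.

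Section 2 collects elementary facts, and Section 3 proves the basic estimate. Sections 4 and 5 treat the two sides of the threshold. Section 6 discusses what remains open.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a vector or an $n\times k$ matrix $U$, $\|U\|_n$ is its Frobenius norm divided by $\sqrt n$. The vector of ones is $\mathbf 1$, and $\mathcal D$ is the set of matrices $\Theta=\operatorname{diag}(\theta_i)$ with $0\le\theta_i\le1$. Unless stated otherwise, constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\sigma,\alpha,\kappa$. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ are such constants. We use Gaussian concentration and Bernstein's inequality freely [21].

## 2 Preliminaries

We begin with the function $\varphi$, whose partial derivatives are denoted by $\varphi_a,\varphi_b$.

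**Lemma 2.1** *Let $d=\min\{a,b\}$. Then $\varphi_a\varphi_b\ge0$, $|\varphi_a+\varphi_b|\asymp|d|$ and $\varphi\asymp d^2$. If $a-b>(\alpha-1)|d|$, then $\varphi_a=0$. If $b-a>(\alpha-1)|d|$, then $\varphi_b=0$.*

**Proof.** There are four cases.

*Case 1:* $a\ge\alpha b$, $b\le\alpha a$. Then $d=b$ and $\varphi=(\alpha^2-1)b^2/(2\alpha)$.

*Case 2:* $a\le\alpha b$, $b\ge\alpha a$. This is symmetric to Case 1.

*Case 3:* $a<\alpha b$, $b<\alpha a$. Then $a,b>0$, $\varphi_a=b-a/\alpha>0$ and $\varphi_b=a-b/\alpha>0$.

*Case 4:* $a>\alpha b$, $b>\alpha a$. Then $a,b<0$, $\varphi_a=\alpha a-b<0$ and $\varphi_b=\alpha b-a<0$.

In the last two cases $|a|$ and $|b|$ differ by a factor of at most $\alpha$, so $|a-b|\le(\alpha-1)|d|$. The assertions now follow, using $2\varphi=a\varphi_a+b\varphi_b$. □

For $t\in[0,1]$ let
$$\rho_t(u):=\tfrac12(u+t|u|).$$
This function has the slopes $\theta_\pm=(1\pm t)/2$, and we set $\rho_t'(0):=\theta_-$. We apply it componentwise and omit $t$ when it is fixed. Put $N(x):=\|x\|+\|F(x)\|$.

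**Lemma 2.2** *Let $F$ be continuously differentiable, $x\in\mathbb R^n$ and $\varepsilon\in[0,1]$. Put $t=(1-\varepsilon)/(1+\varepsilon)$ and $u=x-F(x)$. Then there are $r\in\mathbb R^n$ and $\Theta\in\mathcal D$, with $\Theta=I/2$ if $\varepsilon=1$, such that*
$$\nabla M_\varepsilon(x)=\big(I-\Theta+\Theta F'(x)\big)^Tr,\qquad \|r\|^2\asymp\|x-\rho_t(u)\|^2\asymp M_\varepsilon(x),$$
$$\|\Theta u-\rho_t(u)\|^2=O(M_\varepsilon(x)),\qquad |\partial_\varepsilon M_\varepsilon(x)|=O\big(M_\varepsilon(x)^{1/2}N(x)\big).$$

**Proof.** Put $a=x+\varepsilon F(x)$, $b=F(x)+\varepsilon x$ and $d=\min\{a,b\}$. Then $a-b=(1-\varepsilon)u$ and $d=(1+\varepsilon)(x-\rho_t(u))$. With $\varphi_a,\varphi_b$ evaluated componentwise at $(a,b)$, we have
$$\nabla M_\varepsilon=(\varphi_a+\varepsilon\varphi_b)+F'(x)^T(\varphi_b+\varepsilon\varphi_a),\qquad \partial_\varepsilon M_\varepsilon=\varphi_a^TF(x)+\varphi_b^Tx .$$
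Let $r=(1+\varepsilon)(\varphi_a+\varphi_b)$. The two partial derivatives never have opposite signs, so $(\varphi_b+\varepsilon\varphi_a)_i=\theta_ir_i$ for some $\theta_i\in[\theta_-,\theta_+]$. If $(1-\varepsilon)|u_i|>(\alpha-1)|d_i|$, Lemma 2.1 allows the choice $\theta_i=\rho_t'(u_i)$. Otherwise $|\theta_iu_i-\rho_t(u_i)|\le t|u_i|\le(\alpha-1)|d_i|$. The other estimates follow from Lemma 2.1. □

The number $\sqrt2$ will come from the following one-dimensional inequalities.

**Lemma 2.3** *Let $u$ have the law $N(\Delta,1)$, and let $m\ge0$.*

*(a) For all $\Delta\in\mathbb R$ and $t\in[0,1]$,*
$$\mathbb E\big[(1+m\rho'(u)^2)\,e^{-m\rho(u)^2/2}\big]\le1+\frac m4,\qquad \mathbb E\rho'(u)^2\le\frac14+\frac12\,\mathbb E\rho(u)^2 .$$

*(b) If $t=1$ and $\Delta\ge0$, then $\mathbb E\big[(1+m\rho'(u)^2)^{1/2}e^{-m\rho(u)^2/2}\big]\le1$.*

**Proof.** Let $\Phi$ be the standard normal distribution function, and put $k_\pm=(1+m\theta_\pm^2)^{1/2}$. After completing the square, the half-line $\pm u>0$ contributes
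$$I_\pm(\Delta)=k_\pm\,\Phi(\pm\Delta/k_\pm)\exp\big(-\Delta^2(1-k_\pm^{-2})/2\big)$$
to the first expectation. We have $I_\pm'=\pm\Phi'(\Delta)-\Delta(1-k_\pm^{-2})I_\pm$. Hence $I_++I_-$ is largest at $\Delta=0$, where it equals
$$(k_++k_-)/2\le1+m(\theta_+^2+\theta_-^2)/4\le1+m/4 .$$
Differentiating the first inequality at $m=0$, where it is an equality, gives the second. In (b) the expectation is $\Phi(-\Delta)+I_+/k_+\le\Phi(-\Delta)+\Phi(\Delta)=1$. □

Next we bound the determinants of all the matrices $J_\Theta:=I-A\Theta$ at once. Define
$$D_m(\Theta):=e^{-mn/\sigma^2}\prod_i(1+m\theta_i^2),\qquad D(\Theta):=\max_{0\le j\le n}D_{\sigma^2j/n}(\Theta).$$
Then $1\le D\le(1+\sigma^2)^n$. We write $D(\rho'(u))$ when $\theta_i=\rho'(u_i)$ for all $i$.

**Lemma 2.4** *For every $\omega>0$ there is $\gamma=\gamma(\sigma,\omega)>0$ such that the event*
$$\mathcal G_\omega:=\big\{\|A\|\le3\sigma,\ \ \det(J_\Theta^TJ_\Theta+\gamma I)\le e^{\omega n}D(\Theta)\ \text{ for all }\Theta\in\mathcal D\big\}$$
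*has probability at least $1-2e^{-n/2}$ for $n\ge n_0(\sigma,\omega)$.*

**Proof.** Fix $\Theta$ and write $J=J_\Theta$. By the Cauchy–Binet formula,
$$\det(J^TJ+\gamma I)=\sum_{|P|=|Q|}\gamma^{n-|Q|}(\det J_{PQ})^2 .$$
Each $\det J_{PQ}$ is a signed sum of the minors $\det(A\Theta)_{P\setminus S,\,Q\setminus S}$, $S\subseteq P\cap Q$. These minors are orthogonal in $L^2$, and one of order $j$ has second moment $j!\,(\sigma^2/n)^j\prod_{i\in Q\setminus S}\theta_i^2$. Let $e_j$ be the $j$th elementary symmetric function of $\theta_1^2,\dots,\theta_n^2$. Grouping the terms by $j$ and $\ell=n-|Q|$, we get
$$\mathbb E\det(J^TJ+\gamma I)=\sum_{j,\ell}\gamma^\ell\binom{n-j}{\ell}\binom{j+\ell}{\ell}\,j!\Big(\frac{\sigma^2}n\Big)^je_j\le(1+\sqrt\gamma)^{2n}\sum_j j!\Big(\frac{\sigma^2}n\Big)^je_j .$$
Put $m=\sigma^2j/n$. By Stirling's inequality, the $j$th term of the last sum is at most $3\sqrt n\,e^{-j}m^je_j\le3\sqrt n\,D_m(\Theta)$. For small $\gamma$ and large $n$, Jensen's inequality therefore gives
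$$\mathbb E\ln\det(J^TJ+\gamma I)\le\ln D(\Theta)+\omega n/3 .$$

The function $\ln\det(J^TJ+\gamma I)$ is $\sqrt{n/\gamma}$-Lipschitz in $J$ for the Frobenius norm. It is thus $\sigma/\sqrt\gamma$-Lipschitz in the standard normal entries of $\sqrt nG$, and it exceeds its mean by $\omega n/3$ with probability at most $\exp(-\gamma\omega^2n^2/(18\sigma^2))$. This permits a union bound over all $\Theta$ in a grid of any fixed mesh.

If $\|A\|\le3\sigma$, rounding $\Theta$ to a sufficiently fine grid changes the logarithmic determinant and $\ln D(\Theta)$ by at most $\omega n/6$ each. Finally, $\mathbb P(\|G\|>3)\le e^{-n/2}$. □

## 3 Approximate Solutions

For the model (1), $x$ is a solution exactly when $x=u_+$ and $u+q-A\rho_1(u)=0$. In this section we bound the probability that an equation of this type has an approximate solution $u$, possibly together with an approximate null vector of its Jacobian. The bound involves only vectors with independent entries.

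Section 5 needs a slightly more general law for $A$. Fix $k\in\{1,2\}$, $t\in[0,1]$, $B\ge1$, $\beta\in[0,1]$ and $\Delta\in\mathbb R^n$ with $\|\Delta\|_n\le B$. In Proposition 3.1 the rows of $A$ are independent $N(0,\Sigma/n)$ vectors, where $0\preceq\Sigma\preceq2\sigma^2I$, and $\xi$ is an independent standard normal vector. Let $f$ be the first unit vector of $\mathbb R^k$.

For $\Theta\in\mathcal D$ and $U\in\mathbb R^{n\times k}$ define the residual and the covariance
$$R(\Theta,U):=J_\Theta U-(\Delta+\beta\xi)f^T,\qquad V(\Theta,U):=\tfrac1n(\Theta U)^T\Sigma\,(\Theta U)+\beta^2ff^T .$$
The first column of $U$ is always called $u$. We say that $(\Theta,U)$ is *$\eta$-admissible* if $\|U\|_n\le B$, $V_{11}(\Theta,U)=1$, and $\theta_i=\rho'(u_i)$ for all but $\eta n$ indices.

Let $\Gamma$ be a $k\times k$ covariance matrix. Under $\mathbb P_\Gamma$, the rows of $U$ are independent with laws $N(\Delta_if,\Gamma)$. Given a set $\mathcal C$ of admissible pairs and $\omega>0$, let $\mathcal B(\Gamma)$ be the set of all $U$ for which some $(\Theta,U_0)\in\mathcal C$ satisfies
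$$\|U-U_0\|_n<\omega,\qquad\|V(\Theta,U_0)-\Gamma\|\le\omega,\qquad\theta_i=\rho'(u_i)\ \text{for all but }\omega n\text{ indices}.$$

**Proposition 3.1** *For every $\omega\in(0,1)$ there are $\eta\in(0,\omega)$ and $n_0$, depending only on $\sigma,B,\omega$, with the following property. For $n\ge n_0$ and every Borel set $\mathcal C$ of $\eta$-admissible pairs,*
$$\mathbb P\big(\mathcal G_\omega\text{ holds and }\|R(\Theta,U)\|_n\le\eta\text{ for some }(\Theta,U)\in\mathcal C\big)\le e^{-n}+e^{2\omega n}\sup_{\Gamma_{11}=1}\mathbb E_\Gamma\big[D(\rho'(u))^{k/2}\,1_{\mathcal B(\Gamma)}\big].$$

**Proof.** Put $s=\sqrt\eta$. In this proof $o(1)$ denotes a quantity, independent of $n$, that tends to zero with $\eta$ when $\sigma,B,\omega$ are fixed.

*Step 1: rounding.* For each pair in $\mathcal C$, round the entries of $\Theta$ outside $\{\theta_+,\theta_-\}$ down to multiples of $\eta$. At most $\eta n$ entries change. Hence, for small $\eta$, the rounded matrices $\hat\Theta$ form a set $\mathcal T$ with at most $3^n$ elements. On $\mathcal G_\omega$, rounding changes $\|R\|_n$ by at most $3\sigma B\eta$.

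For $\hat\Theta\in\mathcal T$, consider all $U_0$ such that $(\Theta,U_0)\in\mathcal C$ for some $\Theta$ that rounds to $\hat\Theta$. Let $\mathcal U(\hat\Theta)$ be the open $3s/\sqrt\gamma$-neighborhood of this set in $\|\cdot\|_n$, and put
$$Z(\hat\Theta):=(2\pi s^2)^{-kn/2}\int_{\mathcal U(\hat\Theta)}\exp\Big(-\frac{n\|R(\hat\Theta,U)\|_n^2}{2s^2}\Big)\,dU .$$

*Step 2: an approximate solution makes $Z$ large.* Suppose that the event in the statement occurs with the pair $(\Theta,U_0)$. Put $J=J_{\hat\Theta}$ and $R_0=R(\hat\Theta,U_0)$. Substitute $U=U_0+sW$ and keep only the ball $\|W\|_n<3/\sqrt\gamma$. The residual is $R_0+sJW$. Averaging the integrand over $\pm W$ turns the cross term into a hyperbolic cosine, which is at least one. Thus
$$Z(\hat\Theta)\ge e^{-n\|R_0\|_n^2/(2s^2)}\,(2\pi)^{-kn/2}\int_{\|W\|_n<3/\sqrt\gamma}e^{-n(\|JW\|_n^2+\gamma\|W\|_n^2)/2}\,dW .$$
By Markov's inequality the ball carries at least half of the full Gaussian integral. Since $\|R_0\|_n^2/s^2=o(1)$, we obtain
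$$Z(\hat\Theta)\ge\tfrac12e^{-o(1)n}\det(J^TJ+\gamma I)^{-k/2}\ge\tfrac12e^{-(\omega+o(1))n}D(\hat\Theta)^{-k/2}.$$
By Markov's inequality again, the probability in the statement is at most
$$2e^{(\omega+o(1))n}\sum_{\hat\Theta\in\mathcal T}D(\hat\Theta)^{k/2}\,\mathbb EZ(\hat\Theta). \tag{3}$$

*Step 3: the mean of $Z$.* Let $p_V$ be the density of $N(0,V)$, and let $U_i$ be the $i$th row of $U$. The rows of $A\hat\Theta U+\beta\xi f^T$ are independent with law $N(0,V(\hat\Theta,U))$. Hence
$$\mathbb EZ(\hat\Theta)=\int_{\mathcal U(\hat\Theta)}\prod_ip_{V(\hat\Theta,U)+s^2I}(U_i-\Delta_if)\,dU .$$
Round the entries of $V=V(\hat\Theta,U)$ to the nearest multiples of $s^3$ and add $(s^2+s^3)I$. The resulting matrix $\tilde\Gamma$ belongs to a finite set that does not depend on $n$, and
$$V+s^2I\preceq\tilde\Gamma\preceq(1+2s)(V+s^2I).$$
It follows that $p_{V+s^2I}\le(1+2s)\,p_{\tilde\Gamma}$.

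We also have $\tilde\Gamma_{11}=1+o(1)$. Dividing $U-\Delta f^T$ by $\tilde\Gamma_{11}^{1/2}$ moves each point of $\mathcal U(\hat\Theta)$ by $o(1)$ and replaces $\tilde\Gamma$ by $\Gamma=\tilde\Gamma/\tilde\Gamma_{11}$. So, for some $\zeta=o(1)$,
$$\mathbb EZ(\hat\Theta)\le e^{o(1)n}\sum_\Gamma\mathbb P_\Gamma\big(\mathcal E(\hat\Theta,\Gamma)\big). \tag{4}$$
Here $\mathcal E(\hat\Theta,\Gamma)$ is the event that $\|U-U_0\|_n<\zeta$ and $\|V(\Theta,U_0)-\Gamma\|\le\zeta$ for some $(\Theta,U_0)\in\mathcal C$ such that $\Theta$ rounds to $\hat\Theta$.

*Step 4: summation over $\hat\Theta$.* Put $\delta=|\ln\zeta|^{-1/2}$. Under $\mathbb P_\Gamma$, the event that more than $\delta n$ indices satisfy $|u_i|\le\sqrt\zeta$ has probability at most
$$2^n\zeta^{\delta n/2}=2^n\exp\big(-n|\ln\zeta|^{1/2}/2\big).$$
Since $|\mathcal T|\le3^n$ and $D\le(1+\sigma^2)^n$, this event contributes at most $e^{-n}$ to (3) when $\eta$ is small and $n$ is large.

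Outside this event, suppose $\mathcal E(\hat\Theta,\Gamma)$ holds. If $\rho'(u_i)\ne\rho'(u_{0,i})$, then $|u_i|\le|u_i-u_{0,i}|$, and the right-hand side exceeds $\sqrt\zeta$ for at most $\zeta n$ indices. So $\Theta$ and $\hat\Theta$ agree with $\rho'(u)$ at all but $(\eta+\zeta+\delta)n$ indices. Therefore $U\in\mathcal B(\Gamma)$ and $D(\hat\Theta)\le e^{o(1)n}D(\rho'(u))$.

For a given $U$, such a matrix $\hat\Theta$ is specified by $o(1)n$ positions at which $\theta_+$ and $\theta_-$ are exchanged, and by at most $\eta n$ further positions with $1+1/\eta$ possible values each. There are only $e^{o(1)n}$ choices. Inserting this into (3) and (4) proves the assertion. □

Below the threshold, the weight $D$ cannot compensate for an exponentially small probability.

**Lemma 3.2** *Let $\sigma<\sqrt2$, and let $u$ have independent $N(\Delta_i,1)$ entries. Let $\mathcal B$ be an event with $\mathbb P(\mathcal B)\le e^{-c_1n}$, $c_1>0$, on which $\sigma^2\|\rho(u)\|_n^2\le1+\omega$. Then*
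$$\mathbb E\big[D(\rho'(u))1_{\mathcal B}\big]\le(n+1)\,e^{(\omega-c_2)n},$$
*where $c_2>0$ depends only on $\sigma$ and $c_1$.*

**Proof.** It suffices to bound $\mathbb E[D_m1_{\mathcal B}]$ for each $m\in[0,\sigma^2]$. If $m\le c_1/2$, we use $D_m\le e^{mn}$. If $m>c_1/2$, we note that on $\mathcal B$
$$D_m(\rho'(u))\le e^{\omega n/2-mn/(2\sigma^2)}\prod_i(1+m\rho'(u_i)^2)\,e^{-m\rho(u_i)^2/2}.$$
By Lemma 2.3(a), the right-hand side has mean at most $\exp\big(\omega n/2-mn(\frac1{2\sigma^2}-\frac14)\big)$, and $\frac1{2\sigma^2}>\frac14$. □

## 4 Stationary Points Below the Threshold

In this section $F$ is given by (1), and we assume
$$0<\sigma<\sqrt2,\qquad q\text{ is deterministic},\qquad\|(-q)_+\|\ge\kappa\|q\|>0. \tag{5}$$
A standard normal $q$ independent of $G$ is covered by conditioning, with $\kappa=1/2$.

When $I-A$ is not a $P$-matrix, some of the matrices $J_\Theta$ are singular. We show that those belonging to approximate solutions are uniformly nonsingular.

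**Proposition 4.1** *Assume (5). There is a constant $\eta_0>0$ such that, with overwhelming probability, $\|A\|\le3\sigma$ and the following holds. If $t\in[0,1]$, $u\in\mathbb R^n$ and $\Theta\in\mathcal D$ satisfy*
$$\|u+q-A\rho_t(u)\|\le\eta_0\|u\|,\qquad\|\Theta u-\rho_t(u)\|\le\eta_0\|u\|, \tag{6}$$
*then $\|J_\Theta v\|\ge\eta_0\|v\|$ for all $v\in\mathbb R^n$.*

**Proof.** We apply Proposition 3.1 with $k=2$, $\beta=0$ and $\Sigma=\sigma^2I$. The bound $B$ depends only on $\sigma$ and $\kappa$. The number $\omega$ is chosen in Step 3 and determines $\eta$. The number $\eta_0$ is chosen last. Suppose that $\mathcal G_\omega$ holds and that $(t,u,\Theta,v)$ violates the assertion.

*Step 1: normalization.* From (6) and $\|u_+\|\le2\|\rho(u)\|$ we get
$$(1-\eta_0)\|u\|\le\|q\|+3\sigma\|\rho(u)\|,\qquad\kappa\|q\|\le(2+3\sigma)\|\rho(u)\|+\eta_0\|u\|.$$
For $\eta_0\le\kappa/4$ this gives $\|u\|+\|q\|=O(\|\rho(u)\|)$. Multiply $u$ and $q$ by a number $\lambda>0$ such that $\sigma\|\rho(u)\|_n=1$. Round $t$ and $\lambda\|q\|_n$ down to multiples of $\eta_0$, and put $\Delta=-\lambda q$. Then rescale $u$ by $1+O(\eta_0)$ to restore the normalization. Now $\|u\|_n$ and $\|\Delta\|_n$ are $O(1)$, and
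$$\sigma\|\rho(u)\|_n=1,\qquad\|u-\Delta-A\rho(u)\|_n=O(\eta_0),\qquad\|\Theta u-\rho(u)\|_n=O(\eta_0). \tag{7}$$
The number of possible pairs $(t,\Delta)$ is bounded independently of $n$, so we may fix one of them.

*Step 2: admissibility.* Consider all vectors with $\|u\|_n=O(1)$ and $\sigma\|\rho(u)\|_n=1$ that have at least $\eta n/2$ entries of modulus at most $\eta_0^{1/4}$. They meet at most $O(1)^n\eta_0^{-n+\eta n/8}$ cubes of a grid of side $\eta_0$. Choose one such vector in each of these cubes.

For a chosen vector, $A\rho(u)$ is standard normal, so the second relation in (7) has probability at most $O(\eta_0)^n$. Within a cube the residual varies by $O(\eta_0)$. Hence, for small $\eta_0$ and outside an event of probability $e^{-n}$, our vector $u$ has fewer than $\eta n/2$ entries of modulus at most $\eta_0^{1/4}$.

Replace $\theta_i$ by $\rho'(u_i)$ whenever the two differ by at most $\eta_0^{1/4}$. Every other index satisfies $|u_i|\le\eta_0^{1/4}$ or $|\theta_iu_i-\rho(u_i)|>\eta_0^{1/2}$. By (7), there are at most $\eta n/2+O(\eta_0)n\le\eta n$ such indices.

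After this change (7) still holds, and $\|J_\Theta v\|=O(\eta_0^{1/4})\|v\|$. In particular $\|v\|\le4\sigma\|\Theta v\|$. Scale $v$, and rescale $u$ by $1+O(\eta_0)$, so that $\sigma\|\Theta u\|_n=\sigma\|\Theta v\|_n=1$. For small $\eta_0$, the pair $(\Theta,(u,v))$ has residual at most $\eta$ and belongs to
$$\mathcal C:=\{\eta\text{-admissible pairs with }V_{22}=1\text{ and }\|\Theta u-\rho(u)\|_n\le\eta\}.$$

*Step 3: the independent model.* Let now $U=(u,v)$ have the law $\mathbb P_\Gamma$, where $\Gamma_{11}=1$, and put $\chi=\Gamma_{12}$. We may assume $|\Gamma_{22}-1|\le\omega$, since otherwise $\mathcal B(\Gamma)$ is empty. On $\mathcal B(\Gamma)$ there is $\Theta\in\mathcal D$, equal to $\rho'(u)$ at all but $\omega n$ indices, with
$$\sigma^2\|\rho(u)\|_n^2=1+O(\omega),\quad\frac{\sigma^2}n\rho(u)^T\Theta v=\chi+O(\omega),\quad\sigma^2\|\Theta v\|_n^2=1+O(\omega). \tag{8}$$
We claim that (8) has probability at most $e^{-c_1n}$ for all small $\omega$, with $c_1>0$ independent of $\omega$ and $\Gamma$. Proposition 3.1 and Lemma 3.2 then give the bound $e^{-n}+(n+1)e^{(O(\omega)-c_2)n}$, and a small choice of $\omega$ completes the proof.

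To prove the claim, put $\psi=\rho\rho'$. This function is 1-Lipschitz, and $\psi'=(\rho')^2$ away from zero. Define
$$S_1=\sigma^2\|\rho(u)\|_n^2,\qquad S_2=\frac{\sigma^2}n\psi(u)^Tv,\qquad S_3=\frac{\sigma^2}n\sum_i\rho'(u_i)^2v_i^2 .$$
Fix a small $\delta>0$. Each $S_j$ is within $\delta$ of its mean outside an event of probability $e^{-c(\delta)n}$. For $S_1$ and $S_2$ this follows from Gaussian concentration of $\|\rho(u)\|$ and $\|\psi(u)\pm v\|$. For $S_3$ it follows from Bernstein's inequality.

If $\omega$ is small in terms of $\delta$, a union bound shows that, with a probability of the same form, every restriction of $v$ to at most $\omega n$ indices has norm at most $\delta\sqrt n$. Outside these exceptional events, (8) implies
$$\mathbb ES_1=1+O(\delta),\qquad\mathbb ES_2=\chi+O(\delta),\qquad\mathbb ES_3=1+O(\delta). \tag{9}$$

These relations are incompatible. Put $T=\frac{\sigma^2}n\sum_i\mathbb E\rho'(u_i)^2$. Lemma 2.3(a) and the first relation give
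$$T\le\frac{\sigma^2}4+\frac12+O(\delta),$$
which is bounded away from one for small $\delta$. The vector $v$ is the sum of $\chi(u-\Delta)$ and an independent centered normal vector whose entries have variance at most $1+\omega$. Gaussian integration by parts gives $\mathbb ES_2=\chi T$, so the second relation forces $\chi=O(\delta)$. But then
$$\mathbb ES_3\le\sigma^2\chi^2+(1+\omega)T\le\frac{\sigma^2}4+\frac12+O(\delta).$$
For a sufficiently small constant $\delta$ this contradicts the third relation, and the claim follows. □

From now on we work on the event of Proposition 4.1. We also assume that $I-A/2$ is nonsingular, which is true almost surely. Note that $\|q\|\le(1+3\sigma)N(x)$ for all $x$.

**Lemma 4.2** *There is a constant $\tau>0$ such that, for all $\varepsilon\in[0,1]$ and all $x$ with $M_\varepsilon(x)\le\tau^2N(x)^2$,*
$$\|\nabla M_\varepsilon(x)\|^2\ge\tau^2M_\varepsilon(x)\qquad\text{and}\qquad N(x)\le\|q\|/\tau .$$
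*For $\varepsilon=1$ the first inequality holds for every $x$.*

**Proof.** Take $t,u,r,\Theta$ from Lemma 2.2. Here $u=Ax-q$ and $\nabla M_\varepsilon(x)=(I-\Theta A)^Tr$. We have $N(x)\le3\|u\|+2\|x-\rho(u)\|$, so $N(x)\le4\|u\|$ if $\tau$ is small. Both
$$u+q-A\rho(u)=A(x-\rho(u))\qquad\text{and}\qquad\Theta u-\rho(u)$$
therefore have norm $O(\tau)\|u\|$. Thus (6) holds and $\|J_\Theta^{-1}\|\le1/\eta_0$. The identity $(I-\Theta A)^{-1}=I+\Theta J_\Theta^{-1}A$ gives $\|r\|=O(\|\nabla M_\varepsilon(x)\|)$, which is the first inequality.

Condition (6) also holds with $\operatorname{diag}\rho'(u)$ in place of $\Theta$. Taking $v=u$ we get
$$\eta_0\|u\|\le\|u-A\rho(u)\|\le\|q\|+O(\tau)\|u\|,$$
which gives the second inequality.

If $\varepsilon=1$, then $t=0$ and $\Theta=I/2$ for every $x$. The vector $u=-(I-A/2)^{-1}q$ satisfies (6), so the bound on $J_\Theta^{-1}$ holds regardless of $x$. □

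A feasible pair $(x,\varepsilon)$ is a KKT-point of (2) if
$$\nabla M_\varepsilon(x)=0,\qquad\partial_\varepsilon L\ge0\ \text{ if }\varepsilon<1,\qquad\partial_\varepsilon L\le0\ \text{ if }\varepsilon>0 .$$
We come to the first main result.

**Theorem 4.3** *Assume (5). There is a constant $K_0$ such that the following holds with overwhelming probability. NCP($F$) has exactly one solution $x^*$. For every $K\ge K_0$, problem (2) has compact level sets, and $(x^*,0)$ is its only KKT-point.*

**Proof.** Suppose $M_\varepsilon(x)>\tau^2N(x)^2$. By Lemma 2.2,
$$e^{K\varepsilon}\partial_\varepsilon L\le-KM_\varepsilon(x)+O\big(M_\varepsilon(x)^{1/2}N(x)\big)+\|q\|^2\le\big(-K+O(\tau^{-2})\big)M_\varepsilon(x),$$
which is negative for $K\ge K_0$. A KKT-point therefore satisfies $\varepsilon=1$ or $M_\varepsilon(x)\le\tau^2N(x)^2$. In both cases Lemma 4.2 gives $M_\varepsilon(x)=0$. Then $\partial_\varepsilon L=e^{-2K}\|q\|^2>0$, so $\varepsilon=0$ and $x$ solves NCP($F$).

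By Lemma 4.2, $M_\varepsilon(x)>\tau^2\|x\|^2$ whenever $\|x\|>\|q\|/\tau$. So the level sets are compact and (2) has a minimizer. This minimizer is a KKT-point, and hence a solution exists.

For uniqueness, consider $H(t,u)=u+q-A\rho_t(u)$. The solutions of NCP($F$) correspond bijectively to the zeros of $H(1,\cdot)$. Let $H(t,u)=0$ with $t\in[0,1]$. The $u$-part of any element of Clarke's generalized Jacobian of $H$ at $(t,u)$ has the form $J_\Theta$, with $\Theta\in\mathcal D$ and $\Theta u=\rho_t(u)$. By Proposition 4.1, all these matrices are nonsingular and $\|u\|\le\|q\|/\eta_0$.

Under this nonsingularity condition, the Lipschitz implicit function theorem [4, Section 7.1] says that the zero set is locally the graph of a continuous function of $t$. The zero set is compact, so the number of zeros of $H(t,\cdot)$ is finite and constant on $[0,1]$. At $t=0$ it is one. □

The same estimates give information on $M$ itself and on the cost of finding $x^*$.

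**Corollary 4.4** *Assume (5). There is a constant $c_0>0$ such that, with overwhelming probability:*

*(a) The only stationary point of $M$ with $M(x)\le c_0\|q\|^2$ is $x^*$.*

*(b) For every $\delta\in(0,1/2)$, a point with $\|x-x^*\|\le\delta\|q\|$ is reached from $x=0$ by $O(\log(1/\delta))$ gradient steps on the functions $M_\varepsilon$. The step size and the schedule for $\varepsilon$ depend only on $\sigma,\alpha,\kappa$. Each step costs $O(n^2)$ arithmetic operations.*

**Proof.** Put $c_0=\tau^2/(1+3\sigma)^2$. Lemma 4.2 applies whenever $M_\varepsilon(x)\le c_0\|q\|^2$, which proves (a).

The gradients $\nabla M_\varepsilon$ have a common Lipschitz constant $\Lambda=O(1)$. A step of size $1/\Lambda$ multiplies $M_\varepsilon$ by at most $1-\tau^2/(2\Lambda)$, provided that $\varepsilon=1$ or $M_\varepsilon(x)\le c_0\|q\|^2$. Also $M_1(0)=O(\|q\|^2)$. On the set where $M_\varepsilon(x)\le c_0\|q\|^2$, Lemmas 2.1 and 4.2 give
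$$M_{\varepsilon-h}(x)=O\big(M_\varepsilon(x)+h^2\|q\|^2\big).$$
Take $1/h$ to be a large constant integer. A constant number of steps for each of $\varepsilon=1,1-h,\dots,h$ then ensures that the next function starts below $c_0\|q\|^2$. At $\varepsilon=0$ the values of $M$ decrease geometrically. The steps have length $O(M(x)^{1/2})$, so the iterates converge geometrically to $x^*$. □

We turn to the Lotka–Volterra system $\dot x_i=-x_iF^\mu_i(x)$, where
$$F^\mu(x):=\Big(I+\frac\mu n\mathbf 1\mathbf 1^T-\sigma G\Big)x-\mathbf 1$$
and $\mu\ge0$ is the mean strength of competition. Its saturated equilibria, those at which no absent species has a positive growth rate, are the solutions of NCP($F^\mu$).

**Corollary 4.5** *Let $0<\sigma<\sqrt2$. With overwhelming probability, NCP($F^\mu$) has exactly one solution for every $\mu\ge0$.*

**Proof.** A vector $x$ solves NCP($F^\mu$) if and only if it solves the problem for (1) with $q=\lambda\mathbf 1$, where $\lambda=\mu\mathbf 1^Tx/n-1$. Such an $x$ is nonzero. Let $x^*$ be the unique solution for $q=-\mathbf 1$. By homogeneity, the only solution with $\lambda<0$ is $x^*/(1+\mu\mathbf 1^Tx^*/n)$. It remains to show that (1) with $q=\lambda\mathbf 1$ has no nonzero solution for any $\lambda\ge0$.

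Suppose $x$ is one, and scale $(x,\lambda)$ so that $\sigma\|x\|_n=1$. Then $x=u_+$ with $u=Ax-\lambda\mathbf 1$. The support $S$ of $x$ satisfies $\lambda^2|S|\le\|Ax\|^2\le9n$. Moreover $\|x\|^2=x^Tu\le x^TAx$, so $\|A_{SS}\|\ge1$. By a union bound there is a constant $\delta>0$ such that, with overwhelming probability, $\|A_{SS}\|<1$ for all $|S|\le\delta n$. Hence $\lambda=O(1)$.

Round $\lambda$ to a finite grid and apply Proposition 3.1 with $k=1$, $t=1$, $\beta=0$, $\Sigma=\sigma^2I$ and $\Delta=-\lambda\mathbf 1$. Let $\mathcal C$ consist of the admissible pairs with $\Theta=\operatorname{diag}\rho'(u)$. On the resulting event $\mathcal B$ we have $\|u_+\|_n^2=\sigma^{-2}+O(\omega)$. But $u_+\le(u-\Delta)_+$, and $\|(u-\Delta)_+\|_n^2$ concentrates at $1/2<\sigma^{-2}$. So $\mathcal B$ is exponentially unlikely, at a rate independent of small $\omega$. Lemma 3.2 and $D^{1/2}\le D$ finish the proof. □

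## 5 Above the Threshold

We now show that no merit function can extend Theorem 4.3 past $\sqrt2$, because the solution disappears. The idea is that a solution would make $G$ unusually small in a nonnegative direction. This would be visible in $\|G\mathbf 1\|$.

**Theorem 5.1** *Let $\sigma>\sqrt2$ and $q=q^0-b\xi$. Here $q^0\le0$ and $b\ge0$ are deterministic and not both zero, and $\xi$ is a standard normal vector independent of $G$. There is a constant $\eta_0>0$ such that, with overwhelming probability,*
$$\|\min\{x,F(x)\}\|>\eta_0(\|x\|+\|q\|)\qquad\text{for all }x\in\mathbb R^n .$$
*The constants depend only on $\sigma$.*

**Proof.** We choose small constants in the order $\nu,\omega,\eta,\eta_0$.

*Step 1: change of measure.* Let $\tilde{\mathbb P}$ be the law under which the rows of $A$ are independent $N(0,\Sigma/n)$ vectors with
$$\Sigma=\sigma^2\big(I+\nu\mathbf 1\mathbf 1^T/n\big).$$
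The only change is that the entries of $G\mathbf 1$ have variance $1+\nu$ instead of $1$. The event $\|G\mathbf 1\|^2\ge(1-\nu)n$ has overwhelming $\mathbb P$-probability, and on it
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=(1+\nu)^{n/2}\exp\Big(-\frac{\nu\|G\mathbf 1\|^2}{2(1+\nu)}\Big)\le e^{\nu^2n}. \tag{10}$$

*Step 2: normalization.* Put $Q=(\|q^0\|_n^2+b^2)^{1/2}$. We have $\mathbb E\|(-q)_+\|_n^2\ge Q^2/2$. By Gaussian concentration, $\|(-q)_+\|_n\ge Q/2$ and $\|\xi\|_n\le2$ with overwhelming probability. Assume these two bounds and $\mathcal G_\omega$.

Let $x$ violate the assertion, and put $u=x-F(x)$. Since $x-u_+=\min\{x,F(x)\}$, we get
$$\|u+q-Au_+\|_n=O(\eta_0)\,(\|u_+\|_n+Q).$$
As in Step 1 of the proof of Proposition 4.1, this implies $Q+\|u\|_n=O(\|u_+\|_n)$.

Multiply $u$ and $q$ by $\lambda>0$, and put $\Delta=-\lambda q^0\ge0$ and $\beta=\lambda b$. Choose $\lambda$ so that
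$$\sigma^2\big(\|u_+\|_n^2+\nu\bar u^2\big)+\beta^2=1,\qquad\text{where }\bar u:=\mathbf 1^Tu_+/n. \tag{11}$$
Then $\|u_+\|_n\asymp1$ and $\lambda Q=O(1)$. Round $\lambda Q$ down to a multiple of $\eta_0$, and rescale $u$ by $1+O(\eta_0)$ to restore (11). A bounded number of pairs $(\Delta,\beta)$ remain, and we fix one.

Take $k=t=1$ and $\Theta=\operatorname{diag}\rho'(u)$. Equation (11) says that $V(\Theta,u)=1$, and the residual is $O(\eta_0)\le\eta$. We apply Proposition 3.1 under $\tilde{\mathbb P}$ to the set of all admissible pairs of this form. By (10), the probability to be bounded is at most
$$e^{\nu^2n}\Big(e^{-n}+e^{2\omega n}\,\mathbb E\big[D(\rho'(u))^{1/2}1_{\mathcal B}\big]\Big). \tag{12}$$
Here $u$ has independent $N(\Delta_i,1)$ entries, and on $\mathcal B$
$$\|u_+\|_n^2+\nu\bar u^2\le\sigma^{-2}+O(\omega). \tag{13}$$

*Step 3: the independent model.* Put $\ell=4(1+\sigma^2)^{1/2}$ and $\delta=1/(8\ell)$. We have $u_+\ge(u-\Delta)_+$ and $1/2>\sigma^{-2}$. So (13) has probability at most $e^{-c_1n}$, where $c_1>0$ does not depend on $\nu$ or on small $\omega$. For $m\in[0,\sigma^2]$ we bound the contributions to $\mathbb E[D_m^{1/2}1_{\mathcal B}]$ in three cases.

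*Case 1:* $m\le c_1$. Since $D_m^{1/2}\le e^{mn/2}$, the contribution is at most $e^{-c_1n/2}$.

*Case 2:* $\bar u\le\delta$. Each positive entry of $u$ contributes a factor of at most $\ell/4$ to $D_m^{1/2}$. Moreover $1\le e^{\ell(\delta-\bar u)n}$. Since $\mathbb P(u_i\le0)\le1/2$ and the density of $u_i$ is at most one, the contribution is at most
$$e^{\ell\delta n}\Big(\frac12+\frac\ell4\int_0^\infty e^{-\ell w}\,dw\Big)^n=\Big(\frac34e^{1/8}\Big)^n\le e^{-n/8}.$$

*Case 3:* $m>c_1$ and $\bar u>\delta$. By (13),
$$D_m(\rho'(u))^{1/2}\le e^{(O(\omega)-c_1\delta^2\nu/2)n}\prod_i(1+m\rho'(u_i)^2)^{1/2}e^{-m\rho(u_i)^2/2}.$$
By Lemma 2.3(b), the product has mean at most one.

Summing over the $n+1$ values of $m$, we find that (12) is at most
$$4(n+1)\exp\big((\nu^2-c_3\nu+O(\omega))n\big),$$
where $c_3>0$ depends only on $\sigma$. Choose $\nu\le\min\{1,c_3\}/2$, and then $\omega$ small compared with $c_3\nu$. □

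**Corollary 5.2** *Under the assumptions of Theorem 5.1, with overwhelming probability, NCP($F$) has no solution. The implicit Lagrangian then has a spurious stationary point, and the problem $\min_{x\ge0}M(x)$ has a spurious KKT-point.*

**Proof.** By Theorem 5.1 and Lemma 2.1, $M(x)\ge c(\|x\|+\|q\|)^2$ for a constant $c>0$. So $M$ attains a positive minimum on $\mathbb R^n$ and on $\mathbb R^n_+$. □

## 6 Summary and Discussion

For the model (1) with $q=-\mathbf 1$ or a standard normal $q$, the value $\sigma=\sqrt2$ separates two regimes. Below it, with overwhelming probability, there is one solution, and it gives the only KKT-point of (2) for $K\ge K_0$. Above it, with overwhelming probability, there is no solution. So for every $\sigma\ne\sqrt2$ at which these problems are typically solvable, they can be solved by finding a KKT-point. This range is twice as long as the monotone range. It contains the interval $(1,\sqrt2)$, where the $P_0$-property fails.

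The proof makes precise, for this model, the remark in [8] on the role of nonsingularity. The $P$-property asks that $I-\Theta+\Theta F'$ be nonsingular for all $\Theta\in\mathcal D$. Problem (2) needs this only for those $\Theta$ that belong to approximate solutions of the regularized problems, because elsewhere $L$ can be decreased by raising $\varepsilon$. The classical guarantee is retained for arbitrary $F$. By Lemma 2.2, a KKT-point of (2) at which $F'(x)$ is a $P$-matrix has $r=0$, and hence $\varepsilon=0$ and $M(x)=0$.

Some questions remain open.

1. We have not determined for which $\sigma$ the unmodified function $M$ is free of spurious stationary points on all of $\mathbb R^n$. Corollary 4.4(a) covers only a level set.
2. The constants, including $K_0$ and the step sizes, are independent of $n$, but the proofs do not give values of practical size.
3. We do not treat the critical case $\sigma=\sqrt2$, non-Gaussian entries, or correlations between $G_{ij}$ and $G_{ji}$.
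4. Corollary 4.5 concerns uniqueness of the saturated equilibrium. It does not show that the Lotka–Volterra dynamics converge to it.
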